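# A short hardness proof for robust network design with two routing templates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust network design problem $(2\text{-}RND)$, each demand must be served by one of two routing templates. Scutellà [12] stated that its decisional version is NP-complete, and gave a reduction from Partition for the case where a finite list of demands is routed and parts of the templates are prescribed. We give a simpler proof of NP-completeness in that setting. The reduction is from Set Splitting, and the network is the incidence graph of the set system plus a sink. The same argument proves strong NP-hardness when nothing is prescribed and the whole demand polyhedron must be routed, and it applies to every fixed number $h\ge2$ of templates. Membership in NP is proved only for listed demands.

**Keywords:** robust network design, oblivious routing, Set Splitting, NP-hardness.

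## Introduction

Consider a directed network $G=(V,E)$ with a cost $c_{ij}\ge0$ per unit of capacity on each arc $(i,j)$, and a set $K$ of origin-destination pairs. The demand vectors that may occur form a nonempty bounded polyhedron $\mathcal D\subseteq\mathbb R^K_{\ge0}$.

A *routing template* $y$ consists of a unit flow $y^{st}\in[0,1]^E$ from $s$ to $t$ for each $(s,t)\in K$. Given capacities $x\in\mathbb R^E_{\ge0}$, the template $y$ *serves* a demand $d$ if

$$\sum_{(s,t)\in K}d_{st}\,y^{st}_{ij}\le x_{ij}\qquad\text{for all }(i,j)\in E.\tag{1}$$

We call the left-hand side the *load* of $(i,j)$. Problem $(h\text{-}RND)$ asks for capacities $x$ of minimum cost $\sum c_{ij}x_{ij}$, together with templates $y^1,\dots,y^h$, such that each $d\in\mathcal D$ is served by at least one of the templates.

The case $h=1$ is oblivious routing, which can be solved by linear programming [1]. If every demand may have its own template, the problem is coNP-hard [5]. Scutellà introduced $(2\text{-}RND)$ in [11] and studied its complexity in [12]. The main result there, Theorem 1.1, is NP-completeness of the decisional version. Its proof treats a special case, in which only the listed extreme points of $\mathcal D$ are routed and the templates of all but two pairs are given. It encodes Partition in a layered network, where the two remaining pairs force two sums of capacities to balance.

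In a related model, a hyperplane cuts $\mathcal D$ into two parts, each with its own template [2], [3]. Poss [9] compares the two models. To our recollection, NP-hardness for a freely chosen hyperplane goes back to [2]; we have not re-examined that argument and do not use it. For general two-stage robust linear programs, Bertsimas and Caramanis [4] proved that choosing two recourse decisions is NP-hard.

We keep two ideas from [12]: the templates divide the extreme points of a simplex into two classes, and the budget equals an evident lower bound on the cost. As we recall it, the first idea also underlies [4]. The simplification comes from reading the two classes as a colouring of a set system. The layers, the balancing argument and the prescribed templates are then unnecessary, and both directions of the proof follow from one formula for the load of an arc. That formula also covers the non-extreme demands, which the reduction in [12] does not route.

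Section 1 contains the proof and its consequences. Section 2 records what remains open.

## 1. Hardness of $(2\text{-}RND)$ via Set Splitting

A small example shows the mechanism. Two arcs of capacity 2 carry traffic $d_1$ and $d_2$ that cannot be rerouted, where $d_1,d_2\ge0$ and $d_1+d_2=2$. One further unit may use either arc. A template that serves the case $d_1=2$ must keep this unit entirely off the first arc, and likewise for the second arc. So one template is not enough. Two templates, one for each arc, serve every demand, because $d_1\le1$ or $d_2\le1$.

We apply this mechanism to *Set Splitting*. The input is a finite set $U$ and a nonempty family $\mathcal F$ of nonempty subsets of $U$. The question is whether $U$ can be coloured with two colours so that no member of $\mathcal F$ is monochromatic. This problem is NP-complete [8], [6, problem SP4].

The decisional version of $(2\text{-}RND)$ asks whether there is a solution of cost at most a given value $C$. All data are rational, and $\mathcal D$ may be described by linear constraints or by its extreme points. We distinguish two forms.

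* In the *listed form*, only a finite set $R\subseteq\mathcal D$, listed in the input, has to be served, and some components of the templates may be prescribed. This is the setting of the proof in [12].
* In the *polyhedral form*, all of $\mathcal D$ has to be served and nothing is prescribed. This is the problem posed in [11].

**Theorem 1.1** *The decisional version of $(2\text{-}RND)$ is NP-complete in the listed form and NP-hard in the polyhedral form. Both forms are strongly NP-hard, even with an acyclic network, a single destination, costs in $\{0,1\}$ and no prescribed components.*

**Proof:** Let $(U,\mathcal F)$ be an instance of Set Splitting, and put $q=|\mathcal F|$. The network has a node for each set $S\in\mathcal F$, a node for each element $i\in U$, and a sink $t$. Its arcs are

$$(S,i)\ \text{ of cost }0\quad(i\in S\in\mathcal F),\qquad\qquad(i,t)\ \text{ of cost }1\quad(i\in U).$$

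Every node $v\ne t$ forms a pair $(v,t)$, whose demand and unit flow we write as $d_v$ and $y^v$. Set $C=2q|U|$ and

$$\mathcal D=\Big\{d\ge0:\ \sum_{i\in U}d_i=2q,\quad d_S=1\ \text{ for all }S\in\mathcal F\Big\}.$$

This simplex has one extreme point $d^i$ for each $i\in U$, in which element $i$ has demand $2q$. For the listed form take $R=\{d^i:i\in U\}$. The instance is built in polynomial time under either description of $\mathcal D$, and its numbers are integers no larger than $C$.

The network is acyclic, so unit flows decompose into paths. The only path from $i$ to $t$ is the arc $(i,t)$, and the paths from $S$ to $t$ are $(S,i,t)$ with $i\in S$. Hence, for every template $y$ and every $d\in\mathcal D$, each arc $(S,i)$ has load at most 1, and the arc $(i,t)$ has load

$$d_i+\sum_{S\in\mathcal F}y^S_{it}.\tag{2}$$

*A splitting gives a solution of cost $C$ that serves all of $\mathcal D$.* Install capacity 1 on each arc $(S,i)$ and $2q$ on each arc $(i,t)$. For each colour $r$, let $y^r$ route every set $S$ through an element of $S$ whose colour is not $r$. Given $d\in\mathcal D$, choose a colour $r$ whose elements have the largest total demand, and use $y^r$. If $i$ has colour $r$, then (2) equals $d_i\le2q$. Otherwise the colour class of $i$ has at most half of the total $2q$, so (2) is at most $q+q$. Thus $y^r$ serves $d$.

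*A solution of cost at most $C$ that serves every $d^i$ gives a splitting.* Serving $d^i$ requires $x_{it}\ge2q$, so the budget forces $x_{it}=2q$ for all $i$. Colour each element $i$ with the index of a template that serves $d^i$. By (2), the template $y^r$ sends no flow from any set through an element of colour $r$. But $y^r$ must route each set $S$ through at least one of its elements. So, for every $r$, each $S$ contains an element whose colour is not $r$, and no $S$ is monochromatic.

Since $R\subseteq\mathcal D$, these two implications prove the hardness of both forms.

Finally, the listed form is in NP. A certificate assigns a template index to each $d\in R$. Given this assignment, the inequalities (1), the flow constraints, the prescribed components and the budget form a linear system of polynomial size in $x$ and the templates. Its feasibility can be decided in polynomial time [7]. ∎

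**Corollary 1.1** *For every fixed $h\ge2$, the decisional version of $(h\text{-}RND)$ is NP-complete in the listed form and strongly NP-hard in both forms.*

**Proof:** Neither implication above, nor the certificate, uses the fact that there are two colours. So the constructed instance has a solution with $h$ templates and cost at most $C$ exactly when $U$ can be coloured with $h$ colours so that no member of $\mathcal F$ is monochromatic. For $h\ge3$, let $\mathcal F$ be the edge set of a graph on $U$. The condition is then graph $h$-colourability, which is NP-complete for every fixed $h\ge3$ [6, problem GT4]. ∎

**Corollary 1.2** *Problem $(2\text{-}RND)$ remains strongly NP-hard when the templates of some pairs are given, whether all of $\mathcal D$ or only its extreme points must be served.*

**Proof:** Each pair $(i,t)$ with $i\in U$ has exactly one unit flow, so prescribing it changes nothing. The two implications apply to every subset of $\mathcal D$ that contains the extreme points. ∎

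## 2. Conclusions and open questions

One reduction from Set Splitting gives the theorem of [12], in the setting addressed there, and both of its corollaries. It also shows that the hardness is strong, and that it requires neither prescribed templates nor a restriction to finitely many demands.

We have not proved that the polyhedral form belongs to NP, and [12] contains no argument for this either. Our certificate does not extend to that form, since infinitely many demands would have to be assigned to templates. The recent classification in [10] likewise lists the related continuous $K$-adaptability problem as NP-hard, without a matching membership result. A second question is how well the optimal cost of $(2\text{-}RND)$ can be approximated, since the proof above relies on an exactly tight budget.
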